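# On the Regularization Path of Minimum Trace Factor Analysis

Claude

*Autonomous unpublished manuscript*

### A sharp sin Θ theorem for every tuning parameter

**Abstract.** Minimum trace factor analysis (MTFA) and its relaxation by Li and Shkolnik estimate a low rank covariance from data with heteroskedastic noise. The main guarantee for the relaxation bounds the subspace error by a multiple of $(\tau+\epsilon)/\lambda$. Here $\tau$ is the tuning parameter, $\epsilon$ the off-diagonal noise level and $\lambda$ the smallest signal eigenvalue. We show that this bound is wasteful for large $\tau$ and false for small $\tau$, and we replace it by a bound valid for all $\tau\ge0$. For a subspace of coherence $h<1/2$, the bias is $h\tau/\lambda$ in place of $\tau/\lambda$, and the noise is amplified by an explicit factor. Matching examples determine the worst-case error along the whole path whenever the rank is at most $1/h$. For unrestricted rank, a dimension-free guarantee exists exactly when $\tau$ is at least of order $h^2\epsilon$. Random noise is more benign. For well spread subspaces of bounded rank, MTFA with no relaxation attains the minimax rate, at any condition number and down to a signal strength within logarithmic factors of the consistency threshold.

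## 1 Introduction

Minimum trace factor analysis, which originates with Ledermann (1940), alters the diagonal of a covariance matrix so as to leave a positive semi-definite matrix of least trace. Write $\mathbb S^p_+$ for the positive semi-definite $p\times p$ matrices. Let $\mathrm P_{\rm diag}(A)$ and $\mathrm P^\perp_{\rm diag}(A)$ be the diagonal and off-diagonal parts of $A$. For a symmetric input $\hat\Sigma$, MTFA is the program

$$
\text{minimize }\operatorname{tr}(\mathscr L)\quad\text{s.t.}\quad \mathscr L=\hat\Sigma-\mathscr D\in\mathbb S^p_+,\quad \mathscr D\text{ diagonal}.\tag{1}
$$

Della Riccia and Shapiro (1982) proved that its solution is unique, and Shapiro (1982) developed its sampling theory in fixed dimension. Its behavior without noise is governed by the following quantity.

**Definition 1 (Coherence).** If $U\in\mathbb R^{p\times r}$ is an orthonormal basis of $\mathscr U$, then
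$$\hbar(\mathscr U)=\|U\|_{2,\infty}^2=\max_{0\ne u\in\mathscr U}\|u\|_\infty^2/\|u\|^2\in[r/p,1].$$

**Proposition 2 (Saunderson et al., 2012).** Let $\hat\Sigma=L+D$, where $D$ is diagonal and $L\in\mathbb S^p_+$ has column space $\mathscr U$. If $\hbar(\mathscr U)<1/2$, then (1) returns $L$. The constant $1/2$ cannot be increased.

In practice the input is $\hat\Sigma=L+D+W$ with a symmetric error $W$. For this setting Li and Shkolnik (2024) proposed relaxed MTFA:

$$
\text{minimize }\ \tau\operatorname{tr}(\mathscr L)+\tfrac12\|\hat\Sigma-\mathscr L-\mathscr D\|_F^2\quad\text{s.t.}\quad \mathscr L\in\mathbb S^p_+,\quad\mathscr D\text{ diagonal}.\tag{2}
$$

Let $\hat L$ solve (2) when $\tau>0$, and (1) when $\tau=0$. Let $\hat U$ hold its $r=\operatorname{rank}(L)$ leading eigenvectors, and let $\|\sin\Theta(\hat U,U)\|=\|\hat U\hat U^\top-UU^\top\|$. The main theorem of Li and Shkolnik (their Theorem 10) asserts that, for every $\tau>0$,

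$$
\|\sin\Theta(\hat U,U)\|\le\frac{2}{1-\varrho}\cdot\frac{\tau+\|\mathrm P^\perp_{\rm diag}(W)\|}{\lambda_r(L)},\tag{3}
$$

provided the right side plus $3\|U\|_{2,\infty}$ is less than $\varrho<1$. This hypothesis forces $\hbar(\mathscr U)<1/9$. Its appeal is that it involves neither the rank nor the condition number of $L$.

### 1.1 Motivating example

The right side of (3) is smallest as $\tau\to0$, which suggests that regularization is unnecessary. Let $\mathbf 1$ denote a vector of ones and $J_k=\mathbf 1\mathbf 1^\top/k\in\mathbb S^k_+$. Take $t=10^4$, $y=(t,-1,\dots,-1)^\top\in\mathbb R^{t+1}$ and $S=yy^\top/(4t^{3/2})$. For $0\le\tau\le1/(2t)$, set
$$L=0\oplus20J_{200},\qquad W=\mathrm P^\perp_{\rm diag}(S-\tau\mathbf 1\mathbf 1^\top)\oplus0 .$$

Then $\|W\|\le1$. The hypothesis of (3) holds with $\varrho=1/2$, and (3) promises an error below $0.21$. However, the solution is
$$\hat L=S\oplus\big(20-\tfrac{200}{199}\tau\big)J_{200}$$
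(see Appendix A.2), and $\|S\|>25$. The leading eigenvector of $\hat L$ is therefore orthogonal to the signal, and the error is $1$.

The proof of (3) bounds by $\tau$ the distance between the rank-$r$ truncation of an iterate and its soft-thresholded version. That step fails once the $(r+1)$st eigenvalue of the iterate exceeds $2\tau$. The true dependence of the error on $\tau$ thus remains to be found.

### 1.2 Contributions

- **A sin Θ theorem for the whole path.** Theorem 4 covers all $\tau\ge0$ and all coherences below $1/2$. Above the noise level it implies (3) up to a constant, and it multiplies the term $\tau$ by the coherence, which can be as small as $r/p$.
- **The exact worst-case error.** Theorem 5 matches the upper bound and its signal condition for all $\tau$ whenever rank times coherence is bounded. For MTFA itself it matches them at every rank.
- **The critical amount of regularization.** Theorem 7 locates the value of $\tau$ below which no dimension-free guarantee is possible.
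- **Optimality of unrelaxed MTFA.** Theorems 11 and 12 give high-dimensional guarantees for (1) under sub-Gaussian noise. The earlier statements for small $\tau$ rested on (3).

## 2 The Mathematical Program and its Properties

A *correlation matrix* is an element of $\mathbb S^p_+$ with unit diagonal. Our analysis starts from the optimality conditions, which for $\tau=0$ are classical.

**Lemma 3.** For each $\tau\ge0$ the solution $\hat L$ is unique. A matrix $X\in\mathbb S^p_+$ equals $\hat L$ if and only if some correlation matrix $Q$ satisfies
$$XQ=0,\qquad \mathrm P^\perp_{\rm diag}(X-\hat\Sigma-\tau Q)=0 .$$
For $\tau>0$, $\hat L$ depends continuously on $\hat\Sigma$.

From now on $L\in\mathbb S^p_+$ has rank $r\ge1$, and $h,\epsilon,\lambda$ are positive numbers with

$$
\hbar(\mathscr U)\le h,\qquad\|\mathrm P^\perp_{\rm diag}(W)\|\le\epsilon,\qquad\lambda_r(L)\ge\lambda.\tag{4}
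$$

The position on the path is measured by
$$q=\min\{p,\ 1+\epsilon/\tau\}\qquad(q=p\text{ when }\tau=0).$$

**Theorem 4 (sin Θ theorem).** Fix $h_0<1/2$. There are constants $C_0$ and $C$, depending only on $h_0$, with the following property. Assume (4) with $h\le h_0$, let $\tau\ge0$, and put
$$
K=\begin{cases}1,&\text{if }\tau\ge C_0h^2\epsilon,\text{ or if }\tau\ge\epsilon\text{ and }h\le1/9,\\ 1+h\min\{r,\ p/q\},&\text{otherwise.}\end{cases}
$$
If $\lambda\ge C(\tau+K\sqrt q\,\epsilon)$, then

$$
\|\sin\Theta(\hat U,U)\|\le C\,\frac{h\tau+K\big(hq+\sqrt{q\wedge hp}\,\big)\epsilon}{\lambda}.\tag{5}
$$

Consider the range $h\le1/9$ of (3), with $\tau\ge\epsilon$. Then $K=1$ and $q\le2$, so the bound is of order $(h\tau+\epsilon)/\lambda$. The rate $\epsilon/\lambda$ is therefore attained on the whole interval $\epsilon\le\tau\lesssim\min\{\epsilon/h,\lambda\}$. The bound (3) gives it on this interval only when $\tau\asymp\epsilon$.

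The factor $K$ is bounded for all $\tau$ if $hr\le1$ or $h\le p^{-1/3}$. It is bounded for all $r$ and $h$ unless $\epsilon/(hp)<\tau<C_0h^2\epsilon$. Whenever it is bounded, Theorem 4 is sharp. To state this, let $\mathcal R$ be the supremum of $\|\sin\Theta(\hat U,U)\|$ over all inputs of dimension $p$ and rank $r$ satisfying (4). In case of ties, the supremum also runs over the choices of $\hat U$.

**Theorem 5 (Matching lower bound).** There is an absolute constant $c>0$ such that the following hold for all $h<1/2$, $hp\ge64r$ and $\tau\ge0$.

1. If $\lambda\le c(\tau+\sqrt q\,\epsilon)$, then $\mathcal R=1$.
2. For every $\lambda$,
$$\mathcal R\ge c\min\Big\{1,\ \frac{h\tau+(hq+\sqrt{q\wedge hp}\,)\epsilon}{\lambda}\Big\}.$$

At $\tau=0$ we have $q=p$ and $K\le3/2$, which settles the case of the original program.

**Corollary 6 (Worst-case error of MTFA).** Let $\tau=0$, $h\le h_0$ and $hp\ge64r$. Then $\mathcal R=1$ for $\lambda\le c\sqrt p\,\epsilon$, while $\mathcal R\asymp\min\{1,\ hp\,\epsilon/\lambda\}$ for $\lambda\ge2C\sqrt p\,\epsilon$.

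We next ask how small $\tau$ may be if the guarantee, like (3), is to hold uniformly in $p$ and $r$.

**Theorem 7 (Critical regularization).** Let $0<h\le h_0$.

1. If $\tau\ge C_0h^2\epsilon$, then $\mathcal R\le2C\big(\tau+\epsilon\sqrt{1+\epsilon/\tau}\big)/\lambda$ for all $p$, $r$ and $\lambda$.
2. If $\tau\le h^2\epsilon/162$, then for every $\lambda$, however large, there are $p$ and $r$ with $\mathcal R=1$.

The proofs are in Appendix A.3. They use only that the error $\hat L-L$ is nonnegative on $\mathscr U^\perp$, is nonpositive on the range of $Q$, and maps that range into $\mathscr U$. The first property controls the negative diagonal entries of the error by the positive ones, at the price of a factor $h$. The other two control the positive entries by the negative ones, at the price of roughly $hq$. This loop contracts when $h^2q$ is small. When $h^2q$ is large, we realize it on a tree and the error doubles at every level.

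**Remark 8.** The deterministic bounds of order $\epsilon/\lambda$ for HeteroPCA (Zhang, Cai and Wu, 2022) and Deflated-HeteroPCA (Zhou and Chen, 2025) require $h\lambda_1(L)/\lambda_r(L)$ and $hr^2$, respectively, to be small. Theorem 4 needs neither condition. Under the second one $K\le2$, so Theorems 4 and 5 match along the entire path.

**Remark 9.** When $K$ is unbounded we do not determine the order of $\mathcal R$. Theorem 7 shows that $K$ cannot be replaced by a constant there.

## 3 Statistical Guarantees

By Corollary 6, an adversary can defeat MTFA unless the signal exceeds the noise by a factor $\sqrt p$. For random noise, we replace this factor by $hp$ times a power of a logarithm. Recall that $hp$ is bounded for a well spread subspace of bounded rank.

**Assumption 10.** The entries of $Z\in\mathbb R^{p\times n}$ are independent and centered, with sub-Gaussian norms at most $\omega$. For a fixed $\alpha>0$, at least $\alpha p$ rows are *regular*, meaning that all their entries have variance at least $\alpha\omega^2$.

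In this section $\hbar(\mathscr U)\le h\le h_0<1/2$, and constants may depend on $h_0$ and $\alpha$.

### 3.1 Factor model

Let $L=U\Lambda U^\top$ and $Y=U\Lambda^{1/2}F+Z$. The columns of $F\in\mathbb R^{r\times n}$ are independent, centered and isotropic, with sub-Gaussian norms at most $1/\alpha$. They are independent of $Z$.

**Theorem 11.** Suppose that Assumption 10 holds, that $n\ge Cr$, and that
$$\lambda_r(L)\ge C\,hp\,\omega^2\big(\sqrt{p/n}+p/n\big)\log^3(n+p).$$
With probability at least $1-Cp^{-10}-2e^{-n/C}$, the unrelaxed program (1) with input $YY^\top/n$ satisfies
$$\|\sin\Theta(\hat U,U)\|\le C\Big(\omega\sqrt{\frac{p}{n\lambda_r(L)}}+hp\,\frac{\omega^2(\sqrt{p/n}+p/n)}{\lambda_r(L)}\Big).$$

For bounded $hp$, this is the minimax rate of Zhang, Cai and Wu (2022) for total noise variance of order $p\omega^2$. It contains no logarithm and no condition number.

### 3.2 SVD under heteroskedastic noise

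Let $Y=M+Z$, where $M$ is deterministic of rank $r$, with left singular vectors $U$ and smallest nonzero singular value $\sigma_r$. Put $\nu=\omega^2(\sqrt{np}+p)$.

**Theorem 12.** Suppose that Assumption 10 holds and that $\sigma_r^2\ge C\,hp\,\nu\log^3(n+p)$. Fix any $\tau\in[0,\sigma_r^2/C]$ and use the input $YY^\top$. With probability at least $1-Cp^{-10}$,
$$\|\sin\Theta(\hat U,U)\|\le C\Big(\frac{\omega\sqrt p}{\sigma_r}+\frac{hp\,\nu+h\tau}{\sigma_r^2}\Big).$$

The proofs are in Appendix A.4.

**Remark 13.** Consistent estimation requires $\sigma_r^2\gtrsim\nu$ (Cai and Zhang, 2018). For bounded $hp$, the signal condition exceeds this threshold only by the logarithmic factor. We do not know whether the factor $hp$ is needed under random noise.

## 4 Connections to Literature

**Adversarial noise.** Krahmer and Stöger (2021) showed that nuclear norm minimization can amplify adversarial noise by dimensional factors in matrix completion and blind deconvolution. Corollary 6 gives the exact factor for MTFA, where only the diagonal is missing. For the matrix LASSO, McRae and Zhang (2026) obtain an additional error term when the penalty falls below the noise level. Theorems 4, 5 and 7 describe the corresponding effect for (2).

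**Correlation matrices.** The dual of (1) is an optimization over correlation matrices, as in the Max-Cut relaxation. Our use of this duality follows Saunderson et al. (2012), and case (c) of Lemma 16 below is a perturbed form of their certificate. For random costs, the value and the solution rank of the Max-Cut relaxation are studied by Montanari and Sen (2016) and Bhardwaj and Narayanan (2026), respectively. Theorem 12 requires something different: a bound on every Lagrange multiplier in the presence of a signal.

**Leaving rows out.** We obtain that bound by comparing optimal values before and after removing rows. This idea comes from the cavity method (Mézard, Parisi and Virasoro, 1987) and from leave-one-out analyses of convex programs (Chen et al., 2020). The decomposition of $YY^\top$ that opens the proof is the one used by Zhou and Chen (2025) and by Li and Shkolnik (2024).

## A Appendix: Proofs

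### A.1 Auxiliary Lemmas

The symbol $\lesssim$ hides constants depending only on $h_0$ and, where relevant, $\alpha$. Subscripts $\pm$ denote positive and negative parts. Put
$$E=\mathrm P^\perp_{\rm diag}(W),\quad s=\tau+\epsilon,\quad P=UU^\top,\quad\Pi=I-P,\quad h_j=P_{jj},\quad\beta=\frac h{1-h}.$$
Let $w_j=Pe_j-h_je_j$. Then $\Pi e_j=(1-h_j)e_j-w_j$ and $\|w_j\|^2=h_j(1-h_j)$. Note also that $\tau q\le s$ and $hp\ge r\ge1$.

Take $Q$ from Lemma 3 and let $V=Q^{1/2}$, whose rows are unit vectors. Define
$$H=\hat L-L,\qquad\Delta=\mathrm P_{\rm diag}(H),\qquad\Gamma=\Delta+sI=\operatorname{diag}(d),\qquad B=V\Gamma_-V .$$
By Lemma 3,
$$H=E+\Delta+\tau(Q-I)=\Gamma+E+\tau Q-(\epsilon+2\tau)I .$$
Since $\Pi L=0$ and $\hat LV=0$, we have $\Pi H\Pi\succeq0$, $VHV\preceq0$ and $\Pi HV=0$. We record a consequence of each.

Take the $j$th diagonal entry of $\Pi H\Pi$, and use $(\Pi Q\Pi)_{jj}\le2(1-h_j)^2+2w_j^\top Qw_j$. This gives

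$$
(1-h_j)^2(d_j)_-\le\sum_{i\ne j}P_{ij}^2(d_i)_++2\tau w_j^\top Qw_j,\tag{6}
$$

and hence

$$
\|\Gamma_-\|\le\beta\big(\|\Gamma_+\|+2\tau\|Q\|\big).\tag{7}
$$

Let $f(x)=2sx-\tau x^2$, which is at most $2sq$ on $[0,p]$. From $VHV\preceq0$ we get

$$
V\Gamma V\preceq f(Q),\qquad\text{that is,}\qquad 0\preceq V\Gamma_+V\preceq f(Q)+B.\tag{8}
$$

From $\Pi HV=0$ we get

$$
\Gamma V=P\Gamma V+R,\qquad R=\Pi\big((\epsilon+2\tau)I-E-\tau Q\big)V.\tag{9}
$$

The first lemma reduces everything to a bound on $B$. The next two provide such bounds.

**Lemma 14.** If $\|B\|\le\kappa sq$ with $\kappa\ge1$, then $\tau\|Q\|\le3\sqrt\kappa\,s$ and $\|Q\|\le3\sqrt\kappa\,q$. Moreover,
$$\|\Gamma U\|\le18\kappa s\big(hq+\sqrt{q\wedge hp}\,\big),\qquad\|\Gamma\|\le18\kappa s\big(hq+\sqrt q\,\big).$$

*Proof.* Test (8) on a top eigenvector of $Q$. Then $x=\tau\|Q\|$ satisfies $x^2\le2sx+\kappa s^2$, so $x\le3\sqrt\kappa\,s$. Together with $\|Q\|\le p$, this proves the first two claims. As $\|V\|_F^2=p$, it follows that
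$$\|R\|\le9\kappa s\sqrt q,\qquad\|R\|_F\le9\kappa s\sqrt p .$$
Also $\|V|\Gamma|V\|\le2sq+2\|B\|\le4\kappa sq$ by (8).

Put $g=\|\Gamma U\|$ and $\rho_i=\|e_i^\top R\|$. We have $e_i^\top P|\Gamma|Pe_i\le hg$. Row $i$ of (9) therefore yields
$$|d_i|\le\big\||\Gamma|^{1/2}Pe_i\big\|\,\big\||\Gamma|^{1/2}V\big\|+\rho_i\le\sqrt{4hg\kappa sq}+\rho_i\le\tfrac g2+2\kappa shq+\rho_i .$$
For a unit vector $u\in\mathscr U$,
$$\textstyle\sum_i\rho_i^2u_i^2\le\min\{\|R\|^2,\ h\|R\|_F^2\}\le81\kappa^2s^2(q\wedge hp).$$
Hence $g\le g/2+2\kappa shq+9\kappa s\sqrt{q\wedge hp}$, which bounds $g$. Substituting back bounds $|d_i|$. ∎

**Lemma 15.** We have $\operatorname{tr}B=\operatorname{tr}\Gamma_-\lesssim sh\min\{rq,p\}$ and $\operatorname{tr}|\Gamma|\lesssim sp$.

*Proof.* Let $b=\operatorname{tr}B$, $\mathcal S=\{j:d_j<0\}$ and $k=|\mathcal S|$. The principal submatrices on $\mathcal S$ satisfy
$$0\preceq\hat L_{\mathcal S}\prec L_{\mathcal S}+\tau(Q_{\mathcal S}-2I).$$
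If $k>r$, this forces $\tau>0$ and $Q_{\mathcal S}\succ2I$ on the kernel of $L_{\mathcal S}$, so that $k=\operatorname{tr}Q_{\mathcal S}\ge2(k-r)$. Thus $k\le2r$ in all cases.

Let $a$ be the sum of the $k$ largest numbers $(d_i)_+$. Pair (8) with the orthogonal projection onto the span of the corresponding unit vectors $Ve_i$. Since $f(Q)\preceq2sqI$ and $f(Q)\preceq2sQ$, we obtain
$$a\le2s\min\{kq,p\}+b .$$

Next divide (6) by $(1-h_j)^2$ and sum over $j\in\mathcal S$. The coefficient of $(d_i)_+$ is at most $h_i(1-h_i)/(1-h)^2\le\beta$, and these coefficients sum to at most $\beta k$. Therefore
$$b\le\beta a+8\tau\langle Q,\Omega\rangle,\qquad\Omega=\textstyle\sum_{j\in\mathcal S}w_jw_j^\top .$$
Here $\operatorname{tr}\Omega\le hk$ and $\Omega\preceq(\mathrm P^\perp_{\rm diag}P)^2\preceq I$.

For $x\ge0$ and $t>0$ we have $\tau x\le2s+\tau/t+tf(x)_-$, as one checks separately for $x\le1/t$ and $x>1/t$. Also $\operatorname{tr}f(Q)_-\le b$ by (8). Consequently $\tau\langle Q,\Omega\rangle\le(2+1/t)shk+tb$. Combining the three estimates,
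$$(1-\beta-8t)\,b\le2\beta s\min\{kq,p\}+8(2+1/t)shk .$$
Take $t=(1-\beta)/16$. Since $\beta\le2h$ and $k\le\min\{kq,p\}$, the first claim follows. The trace of (8) gives $\operatorname{tr}\Gamma_+\le2sp+b$, which proves the second. ∎

We use the theorem of Davis and Kahan (1970) in the following form. If $G$ is symmetric with $\lambda_{r+1}(G)<\lambda$, then its $r$ leading eigenvectors $U_G$ satisfy

$$
\|\sin\Theta(U_G,U)\|\le\frac{\|(G-L)U\|}{\lambda-\lambda_{r+1}(G)}.\tag{10}
$$

**Lemma 16.** Let $\tau>0$. Then $\|B\|\le24sq$ in each of the following cases, where $C_1\ge1$ depends only on $h_0$:

- (a) $h\sqrt q\le1/200$;
- (b) $\tau\ge\epsilon$ and $h\le1/9$;
- (c) $\tau\ge C_1\epsilon$ and $\lambda\ge C_1\tau$.

*Proof.* If $\|\Gamma_-\|\le as$, then (8) gives $\tau\|Q\|\le(2+a)s$. Hence $\|Q\|\le(2+a)q$ and $\|B\|\le a(2+a)sq$. It suffices to show that $\|\Gamma_-\|\le4s$.

For (a) and (b), replace $(L,E)$ by $(tL,tE)$ with $t\in[0,1]$, keeping $P,\tau,\epsilon$ fixed. Relations (6)–(9) and Lemma 14 hold for every $t$. The matrix $\Gamma$ is continuous in $t$ and equals $sI$ at $t=0$. So it is enough to find a value in $(0,4s]$ that $\|\Gamma_-\|$ never takes.

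(a) Suppose that $\|\Gamma_-\|=s$. Then $\tau\|Q\|\le3s$, and Lemma 14 applies with $\kappa=3$. By (7),
$$s\le2h\big(54(hq+\sqrt q)+6\big)s<s,$$
a contradiction.

(b) Suppose that $\|\Gamma_-\|=4\tau$. Since $s\le2\tau$, (8) gives
$$0\preceq V(\Gamma+4\tau I)V\preceq\tau(8Q-Q^2)\preceq16\tau I .$$
Thus $\|Q\|\le8$. Testing on $Ve_i$ gives $d_i\le12\tau$. Now (7) reads $4\tau\le28\tau/8$, a contradiction.

(c) Here we construct the solution. For $\delta$ in the box $[-4\tau,-\epsilon]^p$, let $N=E+\operatorname{diag}(\delta)$ and $G=L+N$. The function
$$\varphi(\delta)=\tau\textstyle\sum_i\delta_i+\frac12\|G_-\|_F^2$$
has partial derivatives $\tau-(G_-)_{ii}$.

On the box, $-5\tau I\preceq N\preceq0$. For $C_1>5$, the matrix $G$ therefore has exactly $r$ positive eigenvalues. By (10), the projection $\Pi'$ onto its other eigenvectors satisfies $\|\Pi'-\Pi\|\le5\tau/\lambda$. Now
$$G_-=(\Pi'-\Pi)G_--\Pi N\Pi',$$
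so $\|G_-+\Pi N\Pi\|\le50\tau^2/\lambda$. Put $\gamma=1-2h_0$. For $C_1$ large,
$$\Big|(G_-)_{ii}-\sum_j\Pi_{ij}^2|\delta_j|\Big|\le\epsilon+50\tau^2/\lambda<\gamma^2\tau/2 .$$

If $\delta_i=-4\tau$, the sum is at least $4(1-h_0)^2\tau=(1+\gamma)^2\tau$, so $\partial_i\varphi<0$. If $\delta_i=-\epsilon$, the sum is at most $\epsilon+4h_0(1-h_0)\tau=\epsilon+(1-\gamma^2)\tau$, so $\partial_i\varphi>0$.

A minimizer of $\varphi$ on the box is therefore interior. At that point $G_-/\tau$ is a correlation matrix, and Lemma 3 shows that $\hat L=G_+$. Hence $d_i=\delta_i+\tau+s\ge-2\tau$. ∎

**Lemma 17.** Let $\theta=\|\sin\Theta(\hat U,U)\|$. If $s+\|\Delta\|\le\lambda/4$, then
$$\theta\le2(\epsilon+\|\Delta U\|)/\lambda,\qquad\|PQ\|\le\theta\|Q\| .$$

*Proof.* Let $G=L+E+\Delta$. The matrix $G-\tau I=\hat L-\tau Q$ has positive part $\hat L$. Weyl's inequality gives $\lambda_r(G)\ge3\lambda/4>\tau$ and $\lambda_{r+1}(G)\le\lambda/4$. So $\hat U$ spans the leading $r$-dimensional eigenspace of $G$, and $Q\hat U=0$. The first claim follows from (10), and the second from $Q\hat U=0$. ∎

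The last two lemmas serve only Section 3. For a symmetric matrix $A$, define

$$
\Phi(A)=\max_Q\Big\{-\langle A,Q\rangle-\frac\tau2\|Q-I\|_F^2\Big\}=\min_{X\succeq0}\Big\{\operatorname{tr}(X-A)+\frac{\|\mathrm P^\perp_{\rm diag}(X-A)\|_F^2}{2\tau}\Big\}.\tag{11}
$$

The maximum runs over correlation matrices. For $\tau=0$, the last term stands for the constraint that its numerator vanish. The inequality $\max\le\min$ follows from $-\langle A,Q\rangle\le\langle X-A,Q\rangle$, and the pair in Lemma 3 gives equality. Padding $A$ with zero rows and columns does not change $\Phi(A)$.

**Lemma 18 (Erasing a row of the signal).** Let $\tau\le\epsilon$, $h\le1/4$ and $hr\le2$. Let $L'$ be $L$ with row and column $i$ set to zero, and suppose that both matrices have rank $r$ and coherence at most $h$. Then
$$|\Phi(L+E)-\Phi(L'+E)|\lesssim hp\,\epsilon .$$

*Proof.* Let $w=w_i/(1-h_i)$. Then $L(e_i-w)=0$, $e_i^\top w=0$, $\|w\|^2\le2h$ and $\|w\|_\infty\le2h$. With $T=I-we_i^\top$, we have $L'=T^\top LT$ and $T^{-1}=I+we_i^\top$.

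Write $T^\top\hat LT=L'+H+N$. The absolute entries of $N$ sum to at most $3\|Hw\|_1$. Let $N'$ be the diagonal matrix of absolute row sums of $N$. Then $N'\succeq N$, so $L'+H+N'\succeq0$. Using this matrix in (11),
$$\Phi(L'+E)\le\Phi(L+E)+3\|Hw\|_1 .$$
Since $hr\le2$, Lemmas 14 and 15 give $\|\mathrm P^\perp_{\rm diag}H\|\lesssim\epsilon$ and $\operatorname{tr}|\Delta|\lesssim p\epsilon$. Therefore
$$\|Hw\|_1\le\sqrt p\,\|\mathrm P^\perp_{\rm diag}H\|\,\|w\|+\|w\|_\infty\operatorname{tr}|\Delta|\lesssim hp\,\epsilon .$$
For the reverse inequality, start from the solution for $L'+E$ and use $T^{-1}$. ∎

**Lemma 19.** Under Assumption 10, let $z_j\in\mathbb R^n$ be the $j$th row of $Z$. There are $c_2\in(0,1)$ and $C_2\ge1$, depending only on $\alpha$, such that the following holds for every seminorm $|\cdot|_\circ$. If $\mathbb P(|z_j|_\circ\le1)\ge1-c_2$ for some regular row $j$, then every row $i$ satisfies
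$$\mathbb P\big(|z_i|_\circ>C_2\log(n+p)\big)\le p^{-11}.$$

*Proof.* Rescale so that $\omega=1$. Let $\xi$ be a vector of independent random signs, and set $\mathcal N(b)=\mathbb E|\xi b|_\circ$, with the product taken entrywise. We use two standard facts (Ledoux and Talagrand, 1991, Chapter 4).

- By the contraction principle, all moments of $|\xi b|_\circ$ of order at least one are nondecreasing in each $|b_k|$.
- By the Khintchine–Kahane inequality, the $L_m$ norm of $|\xi b|_\circ$ is $\lesssim\sqrt m\,\mathcal N(b)$.

The second fact and the Paley–Zygmund inequality show that $|\xi b|_\circ\ge\mathcal N(b)/2$ with probability at least an absolute constant.

Let $z'$ be an independent copy of $z_j$, and let $b$ be the vector of absolute values of $z_j-z'$. Then $\xi b$ has the law of $z_j-z'$, so $\mathbb P(|\xi b|_\circ>2)\le2c_2$. It follows that $\mathbb P(\mathcal N(b)>4)\lesssim c_2$.

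Since $\mathbb Eb_k^2\ge2\alpha$ and $\mathbb Eb_k^4\lesssim1$, Hölder's inequality gives $\mathbb Eb_k\gtrsim1$. For $c_2$ small, Cauchy–Schwarz then gives $\mathbb E[b_k;\,\mathcal N(b)\le4]\gtrsim1$ for every $k$. By monotonicity and Jensen's inequality,
$$\mathcal N(\mathbf 1)\lesssim\mathcal N\big(\mathbb E[b;\,\mathcal N(b)\le4]\big)\le4 .$$

Take $m=11\log(n+p)$. The $L_m$ norm of $\|z_i\|_\infty$ is $\lesssim\sqrt m$. By symmetrization and the two facts above, the $L_m$ norm of $|z_i|_\circ$ is $\lesssim m\,\mathcal N(\mathbf 1)\lesssim m$. Markov's inequality completes the proof. ∎

### A.2 Section 1

#### Verification of the example in Section 1.1

We describe three building blocks, which are reused below. The conditions of Lemma 3 are preserved by direct sums. The matrix $D$ plays no role, and it may be chosen to make $\hat\Sigma$ positive definite.

*Prescribing the solution.* Suppose that $L+H\succeq0$ and $(L+H)Q=0$ for a correlation matrix $Q$. Then $L+H$ is the solution for the noise

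$$
W=\mathrm P^\perp_{\rm diag}(H-\tau Q),\qquad\|W\|\le\|\mathrm P^\perp_{\rm diag}H\|+\tau\|Q-I\|.\tag{12}
$$

*Flat blocks.* If $L=\mu J_k$ and $W=0$, then $\hat L=(\mu-\frac{k\tau}{k-1})_+J_k$. Take $Q=\frac k{k-1}(I-J_k)$ if this is nonzero, and $Q=I-\mathrm P^\perp_{\rm diag}(L)/\tau$ otherwise.

*Stars.* Let $y=(t,-1,\dots,-1)^\top\in\mathbb R^{t+1}$ and $S_t=\epsilon\,yy^\top/(4t^{3/2})$. Then $S_tQ=0$ for $Q=\mathbf 1\mathbf 1^\top$. Treating the first row and column separately from the rest, we find

$$
\|\mathrm P^\perp_{\rm diag}S_t\|\le\frac{\epsilon\,(t^{3/2}+t)}{4t^{3/2}}\le\frac\epsilon2,\qquad\|S_t\|>\frac{\epsilon\sqrt t}4.\tag{13}
$$

The example is the direct sum of a star with $\epsilon=1$ and a flat block. ∎

### A.3 Section 2

#### Proof of Lemma 3

Minimizers exist by coercivity of the trace on $\mathbb S^p_+$. For $\tau>0$, eliminate $\mathscr D$ from (2). The gradient at $X$ is $\tau Q$, where $Q=I+\mathrm P^\perp_{\rm diag}(X-\hat\Sigma)/\tau$. Optimality over $\mathbb S^p_+$ means that $Q\succeq0$ and $XQ=0$. For $\tau=0$, the statement is complementary slackness, since (1) and its dual are strictly feasible (Saunderson et al., 2012, Section 3).

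Let $(X,Q)$ and $(X',Q')$ be such pairs for inputs $\hat\Sigma$ and $\hat\Sigma'$. Then
$$\tau\|Q-Q'\|_F^2+\langle\hat\Sigma-\hat\Sigma',Q-Q'\rangle=\langle X-X',Q-Q'\rangle=-\langle X,Q'\rangle-\langle X',Q\rangle\le0 .$$
If the inputs agree, then $\tau Q=\tau Q'$ and $X'Q=0$. So $X-X'$ is diagonal and annihilates $Q$, which forces $X=X'$. In general the display gives $\tau\|Q-Q'\|_F\le\|\hat\Sigma-\hat\Sigma'\|_F$. Continuity follows because $X_{ii}=-\sum_{j\ne i}X_{ij}Q_{ij}$. ∎

#### Proof of Theorem 4

Take $C_0=10^5C_1$, and suppose first that $\tau\ge C_0h^2\epsilon$. If $h\le1/300$, then $h^2q\le h^2+1/C_0\le200^{-2}$, and Lemma 16(a) applies. Otherwise $\tau\ge C_1\epsilon$, and Lemma 16(c) applies once $C\ge C_1$. The other case with $K=1$ is Lemma 16(b). In the remaining case we use Lemma 15.

Thus $\|B\|\lesssim Ksq$ always, and Lemma 14 gives
$$\|\Delta\|\lesssim Ks(hq+\sqrt q\,),\qquad\|\Delta U\|\lesssim Ks\big(hq+\sqrt{q\wedge hp}\,\big).$$

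*Case $\tau\le C_0\epsilon$.* Here $s\lesssim\epsilon$. We may assume that the right side of (5) is below $1$, so that $\lambda\ge CKhq\epsilon$. Together with the signal condition, this gives $s+\|\Delta\|\le\lambda/4$ for $C$ large. Lemma 17 yields (5).

*Case $\tau>C_0\epsilon$.* Now $K=1$, $q\le2$, $\|Q\|\lesssim1$ and $\|\Delta\|\lesssim\tau$. Lemma 17 applies and gives $\theta\lesssim\tau/\lambda$. This suffices unless $h$ is below a small constant, which we now assume.

We have $\|Q-\Pi Q\Pi\|\le2\|PQ\|\le2\theta\|Q\|$. Hence
$$0\le(\Pi H\Pi)_{ii}\le\epsilon+(1-h_i)^2\Delta_{ii}+h\|\Delta\|+\tau\big(h+2\theta\|Q\|\big),$$
so $-\Delta_{ii}\lesssim\epsilon+h\|\Delta\|+h\tau+\theta\tau$.

The $i$th diagonal entry of the identity $HQ=PHQ$ reads
$$\Delta_{ii}+(EQ)_{ii}+\tau\big((Q^2)_{ii}-1\big)=e_i^\top P(E+\Delta)Qe_i+\tau\,e_i^\top PQ(Q-I)e_i .$$
Since $(Q^2)_{ii}\ge1$ and $\|Pe_i\|\le\sqrt h$, we get $\Delta_{ii}\lesssim\epsilon+\sqrt h\,\|\Delta\|+\theta\tau$.

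For small $h$, the two bounds combine to $\|\Delta\|\lesssim\epsilon+h\tau+\theta\tau$. Lemma 17 then gives $\theta\lesssim(\epsilon+h\tau+\theta\tau)/\lambda$. The last term is absorbed because $\lambda\ge C\tau$. ∎

#### Proof of Theorem 5

Let $k=\lceil1/h\rceil$, so that $3\le k\le2/h\le p/(32r)$. It suffices to give rank one examples on at most $p/2$ coordinates. Indeed, adding $r-1$ flat blocks of size $k$ with huge eigenvalues, and then zero coordinates, leaves the error unchanged. In each example below, every nonzero entry of the signal vector is repeated at least $k$ times. Its coherence is therefore at most $h$.

For $L=\lambda'uu^\top$ with $\|u\|=1$, let $\theta$ be the error and $\hat\lambda=\|\hat L\|$. Then $\Pi Hu=\Pi(\hat L-\hat\lambda I)u$, which has norm at most $\hat\lambda\theta$. Thus

$$
\theta\ge\frac{\|\Pi Hu\|}{\lambda'+\|H\|}.\tag{14}
$$

In Steps 1 and 2, $f_1$ and $f_2$ are the normalized indicators of two disjoint sets of size $k$.

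*Step 1: the term $\epsilon$.* Take unit vectors $u,u'$ in the span of $f_1,f_2$ whose angle has sine $\min\{1,\epsilon/(2\lambda)\}$. The input $\lambda uu^\top$ satisfies (4) both for the signal $\lambda uu^\top$ and for the signal $\lambda u'u'^\top$. By the triangle inequality, $\mathcal R\ge\frac12\min\{1,\epsilon/(2\lambda)\}$.

*Step 2: the term $h\tau$.* If $\lambda\le\tau$, the flat block $\lambda J_k$ has $\hat L=0$, so $\mathcal R=1$. Now let $\lambda>\tau>0$ and $\lambda'=\max\{\lambda,2\tau\}$. Put
$$v=(2f_1+f_2)/\sqrt5,\qquad z=(f_1-2f_2)/\sqrt5 .$$
For $1\le\rho<\rho_*=k/(k-8/25)$, let $\Xi$ be diagonal, with entries $(k-4\rho/5)/(k-1)$ on the first set and $(k-\rho/5)/(k-1)$ on the second. Then
$$Q=\Xi(I-f_1f_1^\top-f_2f_2^\top)+\rho vv^\top$$
is a correlation matrix with $Qz=0$. Define
$$a=z^\top\Xi v=-\frac{6\rho}{25(k-1)},\qquad b=v^\top\Xi v-\rho=\frac{k-\rho(k-8/25)}{k-1}>0,$$
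and $L=\frac\tau b(az+bv)(az+bv)^\top$.

The nonzero eigenvalue $\tau(a^2+b^2)/b$ of $L$ equals $\tau/(2k-2)$ at $\rho=1$ and diverges as $\rho\to\rho_*$. Choose $\rho$ so that it equals $\lambda'$. A computation in the basis $z,v$ gives
$$L+\tau Q-\tau\Xi=\big(\lambda'-\tau(b+z^\top\Xi z)\big)zz^\top .$$
The coefficient is positive, since $b<1/2$ and $\|\Xi\|\le3/2$. By Lemma 3, this matrix is $\hat L$ for $W=0$. Consequently
$$\theta=\frac b{\sqrt{a^2+b^2}}=\frac{\tau\sqrt{a^2+b^2}}{\lambda'}\ge\frac{6\tau}{25k\lambda'}\gtrsim\frac{h\tau}\lambda .$$

If $q<64$, then $\epsilon<63\tau$ because $p\ge128$. In that case Steps 1 and 2 prove both parts of the theorem. Assume from now on that $q\ge64$, so that $\tau\le2\epsilon/q$. By (12), we may use any pair $H,Q$ with $\|\mathrm P^\perp_{\rm diag}H\|\le\epsilon/2$ and $\|Q\|\le q/4$.

*Step 3: total failure.* Take the direct sum of the flat block $\lambda J_k$ and a star with $t=\lfloor q/8\rfloor$ that carries no signal. By (13), the error is $1$ when $\lambda\le\epsilon\sqrt q/16$. This proves part 1.

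*Step 4: the term $\sqrt{q\wedge hp}\,\epsilon$.* Let $t=\lfloor(q\wedge hp)/16\rfloor$. Let $H$ be the direct sum of $k$ stars $S_t$ and a zero block of size $k$. On the zero block take $Q=\frac k{k-1}(I-J_k)$. This uses $k(t+2)\le p/4$ coordinates.

Let $g_1$ be the normalized concatenation of the $k$ vectors $y$, and let $g_2$ be the normalized indicator of the zero block. For $u=(g_1+g_2)/\sqrt2$ and $L=\lambda uu^\top$, we have $(L+H)Q=0$ and $\|\Pi Hu\|=\|S_t\|/2$. By (13) and (14), $\theta\gtrsim\min\{1,\epsilon\sqrt{q\wedge hp}/\lambda\}$.

*Step 5: the term $hq\epsilon$.* By Step 1 we may assume that $hq\ge64$. We use the following fact. If $H$ has exactly one negative eigenvalue and $\zeta=-\chi^\top H\chi>0$, then

$$
H+\zeta^{-1}H\chi\chi^\top H\ \text{ is positive semi-definite and annihilates }\chi.\tag{15}
$$

The second assertion is immediate. On $(H\chi)^\perp$, which is a complement of $\chi$, the quadratic form agrees with that of $H$. It is nonnegative there, since otherwise $H$ would be negative definite on a plane.

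Let $t=\lfloor q/8\rfloor\ge4k$ and $m=\epsilon/2$. For $mt/(6k)\le\mu<mt/(3k)$, take
$$H=\mu I_k\oplus2\mu I_k\oplus(-mJ_t),\qquad Q=\mathbf 1\mathbf 1^\top,\qquad L=\frac{H\mathbf 1\mathbf 1^\top H}{mt-3k\mu}.$$
The dimension is $t+2k\le q/4$, and (15) applies with $\chi=\mathbf 1$. We have $\|H\|=2\mu$ and $\|H\mathbf 1\|^2\le14k\mu^2$.

The nonzero eigenvalue $\lambda'$ of $L$ is at most $5\mu$ at the left end of the range of $\mu$, and it diverges at the right end. So we can arrange that $\lambda\le\lambda'\le\max\{\lambda,5\mu\}$. With $u=H\mathbf 1/\|H\mathbf 1\|$,
$$\|\Pi Hu\|^2=\min_x\|(H-xI)u\|^2\ge\min_x\frac{(\mu-x)^2+4(2\mu-x)^2}{14}\ge\frac{\mu^2}{25}.$$
Since $\mu\gtrsim hq\epsilon$, (14) gives $\theta\gtrsim\min\{1,hq\epsilon/\lambda\}$.

The largest of the bounds from Steps 1, 2, 4 and 5 proves part 2. ∎

#### Proof of Theorem 7

In part 1 we have $K=1$ and $h^2q\le h^2+1/C_0\le1$. The claim follows from Theorem 4 when its signal condition holds, and it is trivial otherwise.

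For part 2, let $k$ be the least even integer with $k\ge2/h$, so that $k\le3/h$. Put $t=8k^2$ and $m_\ell=2^{\ell-1}\epsilon$. Choose $N$ with $4km_N>\lambda$.

*The tree.* Take a complete $t$-ary tree with its leaves at level $0$ and its root at level $N$. Each node owns a *head* of $k$ coordinates and a *body* of $t$ coordinates. The body coordinates of an internal node are labeled by its children. Let $\chi_v$ be the indicator of all coordinates of node $v$. Let $\sigma_v$ be a vector of signs on its head that sums to zero.

Pick $\mu_\ell\in[4km_\ell,8km_\ell)$. Let $H$ be block diagonal, with the following blocks:

- $\mu_\ell I_k$ on each head at level $\ell$;
- $-m_\ell I_t$ on each body at level $\ell\ge1$;
- $-m_0J_t$ on the body of each leaf.

Let $Q=\sum_v\chi_v\chi_v^\top$. Then $\|\mathrm P^\perp_{\rm diag}H\|\le\epsilon/2$ and $\|Q\|=k+t\le81/h^2$. The noise (12) therefore has norm at most $\epsilon$.

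*The signal.* Let $\mathcal A_v$ be the span of the indicators of the head and the body of $v$. For internal $v$, let
$$\mathcal B_v=\Big\{x+\sum_{c\text{ child of }v}y_c\sigma_c\ :\ x,y\in\mathbb R^t,\ \ \mathbf 1^\top x=\mathbf 1^\top y=0\Big\},$$
where $x$ is placed on the body of $v$. These spaces are mutually orthogonal and invariant under $H$.

A vector orthogonal to all of them vanishes on the internal bodies and sums to zero on each leaf body. Hence $H\succeq0$ on the orthogonal complement, where we set $L=0$.

On $\mathcal A_v$, with $v$ at level $\ell$, set
$$L=\frac{H\chi_v\chi_v^\top H}{tm_\ell-k\mu_\ell}.$$
By (15), $L+H\succeq0$ on $\mathcal A_v$ and $(L+H)\chi_v=0$.

On $\mathcal B_v$, let $L$ be a large multiple of the projection onto $\{x=y\}$. The orthogonal complement of that subspace in $\mathcal B_v$ is $\{x=-ky\}$. There the quadratic form of $H$ equals
$$(k\mu_{\ell-1}-k^2m_\ell)\|y\|^2\ge k^2m_\ell\|y\|^2 .$$
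By the Schur complement criterion, $L+H\succeq0$ on $\mathcal B_v$ once the multiple is large enough.

Thus $\hat L=L+H$. Each coordinate meets one space $\mathcal A_v$ and at most one space $\mathcal B_v$. Each of these contributes at most $1/k$ to the corresponding diagonal entry of $P$. So the coherence is at most $2/k\le h$.

*The error.* Take each $\mu_\ell$ close to $8km_\ell$, and enlarge the multiples if needed, so that all nonzero eigenvalues of $L$ exceed $\lambda+8km_N\ge\lambda+\|H\|$. The vector $\sigma_{\rm root}$ lies in the kernel of $L$, and it is an eigenvector of $\hat L$ with eigenvalue $\mu_N>\lambda$. Hence $\hat L$ has at least $\operatorname{rank}(L)+1$ eigenvalues above $\lambda$.

Finally append the flat block $\lambda J_k$. This raises the rank by one. The new signal direction is an eigenvector of the solution with eigenvalue at most $\lambda$, so it is orthogonal to $\hat U$. The error is $1$. ∎

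### A.4 Section 3

#### Proof of Theorem 11

For $n\ge Cr$, we have $FF^\top\succeq(n/2)I$ with probability at least $1-2e^{-n/C}$ (Vershynin, 2018, Theorem 4.6.1). Condition on such an $F$. Then $M=U\Lambda^{1/2}F$ has $\sigma_r^2\ge n\lambda_r(L)/2$. Apply Theorem 12 with $\tau=0$, noting that rescaling the input of (1) does not change $\hat U$. ∎

#### Proof of Theorem 12

We may assume that $p$ exceeds any given constant, since otherwise the probability bound is empty.

*Step 1: reduction to the diagonal.* Let $V_0$ hold the right singular vectors of $M$, and let $\Pi_0=I-V_0V_0^\top$. Write
$$YY^\top=\dot L+Z\Pi_0Z^\top,\qquad\dot L=YV_0V_0^\top Y^\top,\qquad E=\mathrm P^\perp_{\rm diag}(Z\Pi_0Z^\top).$$
Let $\epsilon$ be a large constant multiple of $\nu$. There is an event $\mathcal E$, of probability $1-O(p^{-10})$, on which
$$\|ZV_0\|\lesssim\omega\sqrt p,\qquad\|ZV_0\|_{2,\infty}\lesssim\omega\sqrt{r+\log p},\qquad\|E\|\le\epsilon .$$
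The first two bounds follow from sub-Gaussian tails and a net argument. For the third, fix a unit vector $a$. Then $a^\top Ea$ is a centered quadratic form in the entries of $Z$, with matrix $\mathrm P^\perp_{\rm diag}(aa^\top)\otimes\Pi_0$. This matrix has operator norm at most $1$ and Frobenius norm at most $\sqrt n$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives
$$\mathbb P(|a^\top Ea|>x\omega^2)\le2\exp\big(-c\min\{x^2/n,\ x\}\big),$$
and a union bound over a $1/4$-net proves the claim.

The column space of $\dot L$ is that of $U+N$, where $N=ZV_0\operatorname{diag}(\sigma_1,\dots,\sigma_r)^{-1}$. On $\mathcal E$ we have $\|N\|\lesssim\omega\sqrt p/\sigma_r$. By the signal condition and $r\le hp$, both $\|N\|$ and $\|N\|_{2,\infty}/\sqrt h$ are as small as we wish when $C$ is large. So $\dot L$ has rank $r$, and its eigenvectors $\dot U$ satisfy
$$\lambda_r(\dot L)\ge\sigma_r^2/4,\qquad\|\sin\Theta(\dot U,U)\|\lesssim\omega\sqrt p/\sigma_r,\qquad\|\dot U\|_{2,\infty}^2\le\dot h:=(1+c')h .$$
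Here $c'\in(0,1)$ is fixed so that $(1+c')h_0<1/2$.

We apply the deterministic results to $\dot L$, with $\dot h$ in place of $h$. Since $K\le1+\dot hp/q$,
$$K\big(\dot hq+\sqrt{q\wedge\dot hp}\,\big)\lesssim hp,\qquad K\sqrt q\lesssim\sqrt q+hp .$$
If $\sqrt q\le2hp\log^3(n+p)$, Theorem 4 finishes the proof.

Otherwise $\tau\le\epsilon$, $\dot h\le p^{-1/2}$ and $\dot hr\le1$. On $\mathcal E$, Lemmas 14 and 15 give $\|\Delta\dot U\|\lesssim hp\,\epsilon$ and $\|\Delta_-\|\lesssim hp\,\epsilon$. By Lemma 17 and a union bound, it remains to prove that, for each $i$,

$$
\Delta_{ii}\lesssim hp\,\epsilon\log^3(n+p)\tag{16}
$$

holds on $\mathcal E$, outside an event of probability $2p^{-11}$.

*Step 2: removing a few rows is cheap.* Fix $i$ and put
$$\mathcal I=[p]\setminus\{i\},\qquad\ell=\lceil11c_2^{-1}\log p\rceil,\qquad\eta=\ell\,hp\,\epsilon .$$
Let $\mathcal J$ range over the sets of $\ell$ regular rows in $\mathcal I$, and let $\mathcal T=\mathcal I\setminus\mathcal J$. Write $A^{\mathcal S}$ for the matrix $A$ with all entries outside $\mathcal S\times\mathcal S$ set to zero. Abbreviate
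$$\Phi(\mathcal S,\mathcal S')=\Phi(\dot L^{\mathcal S}+E^{\mathcal S'}).$$

We work on $\mathcal E$. Since $(\ell+1)\dot h\le1/2$, every $\dot L^{\mathcal S}$ with $\mathcal S\supseteq\mathcal T$ has rank $r$ and coherence at most $2\dot h$. Repeated use of Lemma 18 gives

$$
|\Phi(\mathcal S,\mathcal S')-\Phi(\mathcal T,\mathcal S')|\lesssim\eta\qquad\text{for all }\mathcal S\supseteq\mathcal T\text{ and all }\mathcal S'.\tag{17}
$$

Also, $\Phi(\mathcal T,\mathcal S')$ is nondecreasing in $\mathcal S'\supseteq\mathcal T$. To see this, extend a correlation matrix on $\mathcal S'$ by an identity block.

Inserting $\hat L^{\mathcal I}$ in the minimum in (11) shows that $\Delta_{ii}\le\Phi([p],[p])-\Phi(\mathcal I,\mathcal I)$. By (17) and monotonicity,

$$
\Delta_{ii}\le\Phi(\mathcal T,[p])-\Phi(\mathcal T,\mathcal T)+O(\eta).\tag{18}
$$

Let $Q'$ attain the maximum that defines $\Phi(\mathcal I,\mathcal I)$. It does not depend on $\mathcal J$. We have
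$$\Phi(\mathcal I,\mathcal I)-\Phi(\mathcal I,\mathcal T)\le|\langle E^{\mathcal I}-E^{\mathcal T},Q'\rangle|\le2\sum_{j\in\mathcal J}|(E^{\mathcal I}Q')_{jj}|+\ell\epsilon .$$
Moreover $\sum_j|(E^{\mathcal I}Q')_{jj}|\le\|E^{\mathcal I}Q'\|_*\le p\epsilon$. So the right side is $\lesssim\ell\epsilon$ on average over $\mathcal J$. Markov's inequality and (17) give a constant $C_3$ such that at least half of the sets $\mathcal J$ satisfy

$$
\Phi(\mathcal T,\mathcal I)-\Phi(\mathcal T,\mathcal T)\le C_3\eta.\tag{19}
$$

*Step 3: the cost of attaching a row.* Let $A$ be the principal submatrix of $\dot L+E$ on $\mathcal T$, and let $Z_{\mathcal T}$ hold the rows of $Z$ in $\mathcal T$. For $z\in\mathbb R^n$, set
$$g(z)=Z_{\mathcal T}\Pi_0z,\qquad\phi(z)=\Phi\begin{pmatrix}A&g(z)\\g(z)^\top&0\end{pmatrix}-\Phi(A).$$
The function $\phi$ is finite, convex and even, and it vanishes at $0$. It depends only on the rows in $\mathcal T$. For $j\in\mathcal J$, we have $\phi(z_j)=\Phi(\mathcal T,\mathcal T\cup\{j\})-\Phi(\mathcal T,\mathcal T)$. Thus (19) implies that $\phi(z_j)\le C_3\eta$ for all $j\in\mathcal J$.

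For correlation matrices $Q_1$ on $\mathcal T$, let
$$\psi(Q_1)=-\langle A,Q_1\rangle-\tfrac\tau2\|Q_1-I\|_F^2-\Phi(A).$$
This function is concave and vanishes at a maximizer $Q_0$. Bordering $Q_1$ by a column $x$ and a corner entry $1$ gives a correlation matrix exactly when $xx^\top\preceq Q_1$. In that case, for $t\ge1$, the same is true of $t^{-2}Q_1+(1-t^{-2})Q_0$ and $x/t$. Hence

$$
\phi(z)\ge t^{-2}\psi(Q_1)-2t^{-1}g(z)^\top x-t^{-2}\tau\|x\|^2.\tag{20}
$$

Multiplying by $t^2$ and maximizing over $(Q_1,x)$, we obtain

$$
\phi(tz)\le t^2\phi(z)\qquad(t\ge1).\tag{21}
$$

Now take a maximizer for $\Phi(\mathcal T,[p])$. Let $Q_1$ be its block on $\mathcal T$. For $j\notin\mathcal T$, let $x_j$ be the restriction to $\mathcal T$ of its $j$th column. Then
$$\Phi(\mathcal T,[p])-\Phi(\mathcal T,\mathcal T)\le\psi(Q_1)+\sum_{j\notin\mathcal T}\big(-2g(z_j)^\top x_j-\tau\|x_j\|^2\big)+(\ell+1)\epsilon .$$
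By (20), the $j$th summand is at most $t_j\phi(z_j)-\psi(Q_1)/t_j$, for any $t_j\ge1$. Choose $t_i=2$, and $t_j=2\ell$ for $j\in\mathcal J$. The terms involving $\psi$ then cancel. In view of (18), every $\mathcal J$ that satisfies (19) gives

$$
\Delta_{ii}\le2\phi(z_i)+O(\ell^2\eta).\tag{22}
$$

*Step 4: comparing row $i$ with the removed rows.* Let $|\cdot|_{\mathcal J}$ be the seminorm whose unit ball is $\{z:\phi(z)\le C_3\eta\}$. It is defined whether or not $\mathcal E$ occurs, and it is independent of the rows in $\mathcal J\cup\{i\}$. Consider the event
$$\mathcal F_{\mathcal J}=\big\{|z_j|_{\mathcal J}\le1\text{ for all }j\in\mathcal J,\quad|z_i|_{\mathcal J}>C_2\log(n+p)\big\}.$$

Condition on the rows in $\mathcal T$. If some $j\in\mathcal J$ has $\mathbb P(|z_j|_{\mathcal J}\le1)\ge1-c_2$, then Lemma 19 bounds the conditional probability of $\mathcal F_{\mathcal J}$ by $p^{-11}$. Otherwise independence bounds it by $(1-c_2)^\ell\le p^{-11}$. So $\mathbb P(\mathcal F_{\mathcal J})\le p^{-11}$ for every $\mathcal J$.

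By Markov's inequality, outside an event of probability $2p^{-11}$, fewer than half of the events $\mathcal F_{\mathcal J}$ occur. On $\mathcal E$ there is then a set $\mathcal J$ that satisfies (19) and for which $\mathcal F_{\mathcal J}$ fails. For this set, $|z_i|_{\mathcal J}\le C_2\log(n+p)$. So (21) gives $\phi(z_i)\lesssim\eta\log^2(n+p)$. Substituting in (22) proves (16). ∎
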